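# Exact Scores Do Not Remove the Dimension: Lower Bounds for Diffusion Samplers of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove worst-case lower bounds for diffusion sampling with exact scores. The data lie on the sphere of radius $\sqrt d$ in $\mathbb R^d$, possibly smoothed by a small Gaussian. Each evaluation returns the true score and all its derivatives of order less than $k$, but not the density. Every adaptive sampler with 2-Wasserstein error at most $\sqrt d/2$ on this class needs $\Omega\big((d/(k\log d))^{1/3}\big)$ evaluations. This remains true if it is initialized exactly at a small signal-to-noise ratio. The bound improves to $\Omega(\sqrt{d/k}/\log d)$ if each evaluation point keeps an inverse polynomial relative distance from the span of the earlier ones, as fresh noise typically ensures. For such samplers and fixed $k$, this matches a recent upper bound up to logarithms. For unrestricted samplers, a gap between the exponents $1/3$ and $1/2$ remains. The proof multiplies the data density by a random polynomial, which hides the information carried by arbitrarily precise scores.

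## 1 Introduction

The error of a generative diffusion model comes from the initialization, the learned score and the numerical sampler. Higher-order schemes address the third source. Pfarr, Timofte and Werner [1] show that, under regularity and dissipativity assumptions, stochastic schemes of strong order $\gamma$ reach accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/\gamma})$ steps. Their complexity bound does not track the dimension.

This raises the question of how much a better scheme can achieve. Suppose that the first two errors vanish and that the order is as high as we like. Can the number of steps then be made nearly independent of the dimension? We show that for general data it cannot, at any fixed order.

### 1.1 Background

We consider the forward process
$$dx_t=-f(t)x_t\,dt+g(t)\,dW_t,\qquad x_0\sim\mathcal P_0 .$$
Given $x_0$, its law at time $t$ is $\mathcal N(\phi(t)x_0,\varphi(t)I_d)$, with known functions $\phi>0$ and $\varphi\ge0$. Let $p_t$ be the density of $x_t$ and $s(t,x)=\nabla\log p_t(x)$ its score. A sampler starts at a time $T$ and uses evaluations of $s$ to approximate $\mathcal P_0$, usually by discretizing the reverse-time SDE or the probability flow ODE [2]. Itô–Taylor schemes also evaluate derivatives of $s$ [11]. We measure cost by the number of evaluations.

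### 1.2 Related Works

**Upper bounds.** Polynomial guarantees for general data [3] were improved to nearly linear dependence on $d$ [4], and then to polylogarithmic dependence on the accuracy [5]. The bound of [6] depends on the ratio of the support radius to the smoothing scale. Chen, Chen, Chewi, Lu, Wang and Zhang [7] recently obtained $\tilde O(\sqrt d)$ evaluations; see also [8].

**Lower bounds with inexact scores.** The closest work is that of Xun and Price [9]. They prove that $\tilde\Omega(\sqrt d)$ evaluations are necessary for polynomially accurate scores, using a random code of unknown rate. For scores of accuracy $\varepsilon_{\rm sc}$, [7, Theorem 1.2] gives $\Omega(\sqrt{d/\log(e/\varepsilon_{\rm sc})})$. In these constructions, the oracle uses its permitted error to conceal the code, so the bounds do not cover $\varepsilon_{\rm sc}=0$. A longer manuscript announced in [7] treats further oracles; we compare only with the statements in [7] itself.

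**Lower bounds with exact scores.** These are known for particular schemes, see e.g. [10]. We know of no earlier bound that is polynomial in $d$ and holds for all samplers. A random code does not provide one: a single exact evaluation at low noise reveals the nearest codeword. Mixing in a known background distribution does not help, because its contribution can be subtracted exactly.

### 1.3 Our Contribution

Theorem 2.1 gives a lower bound of order $(d/(k\log d))^{1/3}$ for every sampler that uses exact scores and their derivatives of order less than $k$. Well below this threshold, the sampler does essentially no better on worst-case spherical data than always returning the origin.

Theorem 2.2 gives the exponent $1/2$ under a non-degeneracy condition on the evaluation points. For fixed $k$, this exponent is optimal under that condition. The condition covers the Euler–Maruyama, exponential integrator and SRA1 samplers studied in [1], provided their iterates and noise levels obey polynomial bounds.

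We take the hidden code rate from [9]. Our estimate for random codes is of the classical soft-covering type [13]. The interpolation uses Kergin's polynomial [14, 15], and Lemma A.3 is related to robust Kruskal rank arguments [16]. The new ingredient is a random polynomial factor in the data density. We show that the effect of the code on all answers can be reproduced *exactly* by a statistically invisible change of this factor.

### 1.4 Notation and Problem Setup

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\sigma$ its uniform probability measure. The letters $c,C$ denote absolute constants. We consider data of the form
$$x_0=\sqrt d\,U+\sqrt\delta\,Z,\qquad U\sim\pi,\quad Z\sim\mathcal N(0,I_d),\tag{1}$$
where $\pi$ is a probability measure on $\mathbb S$ and $U,Z$ are independent. Put $v(t)=\varphi(t)+\delta\phi(t)^2$ and $\mathrm{SNR}(t)=\phi(t)^2/v(t)$.

An evaluation point $(t,x)$ with $v(t)>0$ has the *tilt* $y=\sqrt d\,\phi(t)x/v(t)$. Let $\pi_y$ be the probability measure proportional to $e^{\langle y,u\rangle}\pi(du)$. Since $|U|=1$,
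$$s(t,x)=\frac{\sqrt d\,\phi(t)\,m(y)-x}{v(t)},\qquad m(y)=\nabla_y\log\int e^{\langle y,u\rangle}\pi(du).\tag{2}$$
The derivatives of $m$ are cumulants of $\pi_y$. Hence all derivatives of $s$ in $(t,x)$ of total order less than $k$, where they exist, are known functions of $(t,x)$ and the moments of $\pi_y$ of order at most $k$.

## 2 Assumptions and Main Result

### 2.1 Assumptions and Merit Discussion

**Assumption 1** (data). $\mathcal P_0$ has the form (1). The sampler knows $d$, $f$, $g$ and $\delta\ge0$, but not $\pi$.

**Assumption 2** (sampler). The sampler makes at most $N\ge1$ evaluations. Each returns the exact derivatives of $s$ of orders $0,\dots,k-1$ at one point, where $k\ge1$. The sampler may also receive one exact sample from $p_T$. Its evaluation points and its output $Y$ are arbitrary measurable functions of its own randomness and of what it has received so far.

**Assumption 3** (non-degeneracy). There is $\varrho\in(0,1]$ such that, for every $\pi$, with probability at least $1-d^{-1/4}$ all tilts used by the sampler satisfy
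$$\operatorname{dist}\big(y_j,\operatorname{span}(y_1,\dots,y_{j-1})\big)\ge\varrho\,(1+|y_j|).\tag{3}$$
Only Theorem 2.2 uses this assumption.

**On Assumption 1.** A lower bound for this class holds for every larger class. For $\delta>0$, the score is smooth in $x$ and globally Lipschitz, with constants depending on $d$. We impose no log-concavity or dissipativity, and prove no lower bound under those conditions.

**On Assumption 2.** The case $k=1$ is the usual score oracle. Computation, memory and arithmetic precision are unlimited, and derivatives are returned as full tensors. The oracle does not return the value of $p_t$, and our proof relies on this.

**On Assumption 3.** Fresh noise moves an evaluation point away from the span of the earlier ones, see Lemma 3.1. Only $\log(1/\varrho)$ enters the bound, so very little noise is needed. The sampler may know the noise and use it in later steps.

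### 2.2 Main Result

The two theorems are proved in Appendix A, and all other statements in Appendix B.

**Theorem 2.1** (General case). *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\zeta\in(0,1)$ and*
$$kN^3\log d\le c\,\zeta^4d .$$
*Consider a sampler satisfying Assumption 2. If it receives a sample from $p_T$, suppose that $\mathrm{SNR}(T)\le c\zeta$. Then there is a distribution $\mathcal P_0$ satisfying Assumption 1 such that*
$$\mathcal W_2(\mathcal L(Y),\mathcal P_0)\ge\big(\sqrt{1-\zeta}-\sqrt\delta\big)\sqrt d .$$
*If $\delta=0$, the total variation distance is also at least $1-\zeta$.*

For comparison, when $\delta=0$ the output $Y=0$ has error exactly $\sqrt d$.

**Theorem 2.2** (Non-degenerate case). *If the sampler also satisfies Assumption 3, then Theorem 2.1 holds with its condition on $N$ replaced by*
$$kN^2\log d\,\log(d/\varrho)\le c\,\zeta^4d .$$

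The following upper bounds show where these results are sharp. Part (b) is a consequence of [7].

**Proposition 2.3.** *Let $\delta=0$.*

*(a) One evaluation with parameter $k$ suffices to achieve $\mathcal W_2^2\le2d^2/k$ for every $\pi$.*

*(b) For fixed $\varepsilon\in(0,1)$ and large $d$, there is a sampler with $k=1$ and $N=O_\varepsilon(\sqrt d\log^6d)$ that satisfies Assumption 3 with $\varrho=d^{-6}$ and achieves $\mathcal W_2\le\varepsilon\sqrt d$ for every $\pi$.*

Thus, for spherical data and fixed relative accuracy, $d^{o(1)}$ evaluations suffice if $k$ is a large multiple of $d$, and they require $k\ge d^{1-o(1)}$. For non-degenerate samplers with $\varrho=d^{-6}$ and fixed $k$, the complexity is $\tilde\Theta(\sqrt d)$.

**Corollary 2.4** (Error constants). *Let $\delta\le1/16$ and fix $k$, $q$ and $\gamma>0$. Suppose that a scheme starts from a Gaussian and makes at most $q$ evaluations per step. Suppose also that after $K$ steps it satisfies $\mathcal W_2\le C_d\sqrt d\,K^{-\gamma}$, for all $K$ and all $\pi$. Then*
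$$C_d=\Omega\big((d/\log d)^{\gamma/3}\big).$$

In particular, the resulting step bound $(C_d/\varepsilon)^{1/\gamma}$ for relative accuracy $\varepsilon$ contains a factor $(d/\log d)^{1/3}$ at every order $\gamma$.

| Reference | Scores | Samplers | Evaluations |
|---|---|---|---|
| [7], upper bound | exact or accurate | one sampler | $\tilde O(\sqrt d)$ |
| [9] | polynomially small error | all | $\tilde\Omega(\sqrt d)$ |
| [7], lower bound | error $\varepsilon_{\rm sc}>0$ | all | $\Omega(\sqrt{d/\log(e/\varepsilon_{\rm sc})})$ |
| Theorem 2.1 | exact, with derivatives | all | $\tilde\Omega((d/k)^{1/3})$ |
| Theorem 2.2 | exact, with derivatives | Assumption 3, $\varrho=d^{-O(1)}$ | $\tilde\Omega(\sqrt{d/k})$ |

*Table 1. Worst-case dependence on the dimension. The cited results use total variation or Hellinger distance.*

**Remark 2.5.** We do not determine the optimal exponent for unrestricted samplers with exact scores. For fixed $k$, it lies between $1/3$ and $1/2$.

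## 3 Explicit Schemes

We now apply the theorems to the schemes considered in [1]. The following criterion verifies Assumption 3.

**Lemma 3.1.** *Let $d\ge3$, $N<d$ and $b\ge1$. Suppose that $y_j=\bar y_j+\varsigma_jZ_j$, where $Z_j$ is standard Gaussian and independent of $(\bar y_j,\varsigma_j,y_1,\dots,y_{j-1})$. Suppose also that for every $\pi$, with probability at least $1-\frac12d^{-1/4}$,*
$$\varsigma_j\ge d^{-b}\quad\text{and}\quad|y_j|\le d^{b}\qquad\text{for all }j.\tag{4}$$
*Then Assumption 3 holds with $\varrho=\frac12d^{-2b-2}$.*

**Euler–Maruyama and the exponential integrator.** These schemes evaluate the score once per step. Each iterate contains a fresh Gaussian increment, so the tilts have the required form.

**The SRA family.** An explicit member with $q$ stages [12] makes at most $q$ evaluations per step. For SRA1, the second stage contains the fresh Gaussian $\Delta Z$, the time integral of the Brownian increment over the step. The next iterate contains $\Delta W$, which given $\Delta Z$ is Gaussian with covariance $\frac h4I_d$ for step size $h$. Both evaluation points therefore have the required form.

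**Itô–Taylor schemes.** For additive noise, the coefficients of the scheme of strong order $\gamma$ contain derivatives of the drift of order at most $2\gamma-1$. One step is therefore one evaluation with $k=2\gamma$. All iterated stochastic integrals may be supplied for free.

**Corollary 3.2.** *Let $d\ge3$ and $\delta\le1/16$. Run a scheme for $K$ steps with the true score and a Gaussian initialization. If it achieves $\mathcal W_2\le\sqrt d/2$ for every $\pi$, then:*

*(a) $K\ge c\,(d/(\gamma\log d))^{1/3}$ for the Itô–Taylor scheme of order $\gamma$;*

*(b) $K\ge c\,q^{-1}(d/\log d)^{1/3}$ for every explicit $q$-stage Runge–Kutta scheme;*

*(c) $K\ge c\sqrt{d/b}/\log d$ for Euler–Maruyama, the exponential integrator and SRA1, provided (4) holds.*

## Appendix A. Proof of Theorems 2.1 and 2.2

### A.1 Proof Idea

We place most of the mass on $e^r$ random points of $\mathbb S$ and spread the rest uniformly. Let $H(y)$ be the relative entropy of the tilted uniform measure. If $H(y)$ is well below $r$, the random points look uniform under the tilt $y$. If $H(y)$ is well above $r$, they are negligible. The two regimes differ by a constant factor, which the score does not see. At distance $\Delta$ from $r$, the remaining signal has size about $e^{-c\Delta^2/d}$.

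Exact arithmetic could detect this signal. We therefore multiply the measure by a random polynomial $G$ close to $1$. The signal at all $N$ evaluation points can be reproduced by changing $G$. This costs a factor $d^{O(kN)}$ in general, and $(d/\varrho)^{O(k\log d)}$ under (3).

Since $r$ is unknown, the sampler is unlikely to come closer to it than $\Delta\approx d/N$. The change of $G$ is then invisible if $d/N^2$ exceeds a large multiple of the logarithm of the cost. This gives the two conditions on $N$.

For small $c$, the hypotheses of both theorems force $d$ to be large, which we assume from now on.

### A.2 Technical Lemmas

Define
$$\Lambda(\kappa)=\log\int e^{\kappa u_1}d\sigma,\qquad w_y(u)=e^{\langle y,u\rangle-\Lambda(|y|)},\qquad H(y)=\int w_y\log w_y\,d\sigma .$$

**Lemma A.1** (Tilts of the sphere). *For all $y\in\mathbb R^d$:*

*(a) $\int w_y^{1+\lambda}d\sigma\le\exp(\lambda H(y)+4d\lambda^2)$ for $|\lambda|\le1/2$.*

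*(b) $H$ is $2$-Lipschitz, $H(y)\le|y|^2/d$, and $d+|y|\le3d\,e^{4H(y)/d}$.*

*(c) $\int\langle e,u\rangle^2w_y\,d\sigma\ge\frac1{2(d+|y|)}$ for every unit vector $e\perp y$.*

*Proof.* The case $y=0$ is immediate. Let $\kappa=|y|>0$. Under $w_y\sigma$, the variable $X=\langle y,u\rangle/\kappa$ has density proportional to $(1-x^2)^{(d-3)/2}e^{\kappa x}$ on $[-1,1]$. Integration by parts gives
$$\kappa\,\mathbb E(1-X^2)=(d-1)\mathbb EX,\qquad\kappa\,\mathbb E(1-X^2)^2=(d+1)\mathbb E[X(1-X^2)].\tag{5}$$
Hence $\mathbb E(1-X^2)\le(d-1)/\kappa$ and $\mathbb E(1-X^2)^2\le d^2/\kappa^2$.

The Brascamp–Lieb inequality [17] states that $\operatorname{Var}X\le\mathbb E[1/V''(X)]$ for a density $e^{-V}$ with $V''>0$. Here $V''\ge(d-3)/(1-x^2)^2$, so
$$\Lambda''(\kappa)=\operatorname{Var}X\le\min\Big\{\frac1{d-3},\frac{2d}{\kappa^2}\Big\}.\tag{6}$$

(a) We have $H=\kappa\Lambda'(\kappa)-\Lambda(\kappa)$. The logarithm of the integral is $\Lambda((1+\lambda)\kappa)-(1+\lambda)\Lambda(\kappa)$. Taylor's formula and (6) bound it by $\lambda H+4d\lambda^2$.

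(b) The first two claims follow from $dH/d\kappa=\kappa\Lambda''(\kappa)$ and (6). For the third, apply the variational formula for relative entropy to the function $-\frac d4\log(1-X^2)$. Since $\int(1-u_1^2)^{-d/4}d\sigma\le2\sqrt d\le d$, Jensen's inequality gives
$$H\ge\tfrac d4\log(\kappa/d)-\log d .$$
Thus $\kappa\le2d\,e^{4H/d}$.

(c) By symmetry and (5), the integral equals $\mathbb E(1-X^2)/(d-1)=\mathbb EX/\kappa$. If $\mathbb EX\ge1/2$, it is at least $1/(2\kappa)$. Otherwise (6) gives $\mathbb E(1-X^2)\ge1/2$, and it is at least $1/(2d)$. ∎

We measure the signal of a signed measure $\mu$ on $\mathbb S$ at the tilt $y$ by
$$\mathcal E(\mu,y)=\sum_{\beta\in\mathbb N_0^d}(2d)^{-|\beta|}\Big|\int u^\beta w_y\,d\mu\Big| .$$
The weights sum to $(1-\frac1{2d})^{-d}\le2$.

Fix $a\in(0,1)$. Let $U_1,\dots,U_M$ be independent with law $\sigma$, and set
$$r=\log M,\qquad\sigma_M=\frac1M\sum_{i=1}^M\delta_{U_i},\qquad\nu=a\sigma+(1-a)\sigma_M .$$
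Put $c_y=1$ if $H(y)<r$ and $c_y=a$ otherwise. Then
$$\mu_y:=\frac{\nu}{c_y}-\sigma=\begin{cases}(1-a)(\sigma_M-\sigma),&H(y)<r,\\ \frac{1-a}{a}\,\sigma_M,&H(y)\ge r.\end{cases}$$

**Lemma A.2** (Signal of a random code). *Fix $y$, $M$ and $\Delta\in(0,d]$ with $D:=|H(y)-r|\ge\Delta$, and put $\lambda=\Delta/(8d)$. For $\eta\in(0,1]$,*
$$\mathbb P\big(\mathcal E(\mu_y,y)>\eta\big)\le32\,a^{-1}\eta^{-2}e^{-\lambda D/2}.$$
*If $H(y)<r$, then also $\mathbb E\big|\int w_y\,d\sigma_M-1\big|\le8e^{-\lambda D/4}$.*

*Proof.* Note that $-\lambda D+4d\lambda^2\le-\lambda D/2$.

Suppose first that $H(y)<r$. For independent centered variables and $1\le p\le2$, the von Bahr–Esseen inequality [18] gives $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. Centering costs a factor $2^p\le4$. Since $|u^\beta|\le1$, Lemma A.1(a) yields
$$\mathbb E\Big|\int u^\beta w_y\,d(\sigma_M-\sigma)\Big|^{1+\lambda}\le8M^{-\lambda}\int w_y^{1+\lambda}d\sigma\le8e^{-\lambda D/2}.$$
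The case $\beta=0$ gives the second claim. Minkowski's inequality gives $\mathbb E\,\mathcal E^{1+\lambda}\le32e^{-\lambda D/2}$.

Suppose now that $H(y)\ge r$. Then $\mathcal E\le\frac2a\int w_y\,d\sigma_M$. Subadditivity of $x\mapsto x^{1-\lambda}$ gives
$$\mathbb E\,\mathcal E^{1-\lambda}\le\tfrac2aM^\lambda\int w_y^{1-\lambda}d\sigma\le\tfrac2ae^{-\lambda D/2}.$$
Markov's inequality concludes the proof in both cases. ∎

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. An orthogonal change of variables increases it by at most a factor $d^{\deg P/2}$.

Under (3), the matrix of tilts can still be exponentially ill-conditioned. The next lemma shows that quadratic forms nevertheless separate the tilts at quasi-polynomial cost.

**Lemma A.3** (Quadratic separation). *Let $N<d$ and let $y_1,\dots,y_N$ satisfy (3). There are quadratic forms $B_1,\dots,B_N$ with $B_j(y_i)=\mathbf 1_{\{i=j\}}$ and $\|B_j\|\le\Gamma_\varrho:=(d/\varrho)^{C\log d}$.*

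*Proof.* Put $\theta_j=y_j/|y_j|$ and $\omega=\varrho/(2N)$. Let $\alpha\in\mathbb R^N$ satisfy $\max_j|\alpha_j|=1$. We bound $\sum_j\alpha_j\theta_j\theta_j^\top$ from below.

The sets $I_l=\{j:|\alpha_j|\ge\omega^{9l}\}$ increase with $l$, and $I_0$ is nonempty. Hence some integer $0\le l\le9\log N$ satisfies $|I_{l+1}|\le\frac98|I_l|$. Let $p=|I_{l+1}|$. Let $\Theta$ have the columns $\theta_j$ for $j\in I_{l+1}$, and let $A$ be the corresponding diagonal matrix of the $\alpha_j$. Put $R=(\Theta^\top\Theta)^{1/2}$.

Gram–Schmidt orthogonalization and (3) give $\det R\ge\varrho^p$. All eigenvalues of $R$ are at most $N$, so at most $p/4$ of them are below $\omega^4$. Let $E$ be the span of the eigenvectors for the remaining eigenvalues.

Consider the conditions that $x\in E$, that $Rx$ is supported on $I_l$, and that $ARx\in E$. They impose at most $p/4+p/9+p/4<p$ linear constraints, so some unit vector $x$ satisfies them. Therefore
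$$\|\Theta A\Theta^\top\|_{\rm op}=\|RAR\|_{\rm op}\ge|RARx|\ge\omega^{9l+8}.$$
The indices outside $I_{l+1}$ contribute at most $N\omega^{9l+9}\le\frac12\omega^{9l+8}$.

The map $\alpha\mapsto\sum_j\alpha_j\theta_j\theta_j^\top$ thus has smallest singular value at least $(d/\varrho)^{-C\log d}$. Its adjoint evaluates a quadratic form at the $\theta_j$, and so has a right inverse of norm at most $(d/\varrho)^{C\log d}$. Apply this inverse to the $j$-th unit vector and divide by $|y_j|^2\ge\varrho^2$. Enlarging $C$ gives the claim. ∎

We treat the two theorems together by setting
$$(n,\Gamma)=\begin{cases}((k+1)N,\ 1)&\text{in the general case},\\ (3(k+1),\ \Gamma_\varrho)&\text{in the non-degenerate case}.\end{cases}$$
The hypotheses imply $2\le n\le d$ and $N<d$. Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree at most $2n$. For $G\in\Pi$, define
$$L_y^\mu(G)=\Big(\int G(u)\,u^\beta w_y(u)\,\mu(du)\Big)_{|\beta|\le k}.$$
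The next lemma is the central step.

**Lemma A.4** (Exact absorption). *Take at most $N$ points $y_j$ and finite signed measures $\mu_j$ on $\mathbb S$. In the general case, assume that $\mu_i=\mu_j$ whenever $|y_i-y_j|\le1$. In the non-degenerate case, assume (3). Put $R_j=\Gamma(d+|y_j|)$.*

*There is a linear map $S:\Pi\to\Pi$ such that, for all $G$ and all $j$,*
$$L^\sigma_{y_j}(SG)=L^{\mu_j}_{y_j}(G),\qquad\|SG\|\le\|G\|\sum_iR_i^{C_0n}\,\mathcal E(\mu_i,y_i),$$
*where $C_0$ is an absolute constant.*

*Proof.* Two functions *agree to order $k$* at a point if all their derivatives of order at most $k$ coincide there. We need a polynomial whose Laplace transform with respect to $\sigma$ agrees to order $k$ at each $y_j$ with
$$E_j(y)=\int G(u)e^{\langle y,u\rangle}\mu_j(du).$$

*Step 1: reduction to a hyperplane.* Since $N<d$, some unit vector $e$ is orthogonal to all $y_j$. Write $u=(u',z)$ with $z=\langle e,u\rangle$.

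Every Laplace transform $F$ of a measure on $\mathbb S$ satisfies $\partial_e^2F=F-\nabla'\!\cdot\!\nabla'F$, where $\nabla'$ acts within $e^\perp$. Its derivatives of order at most $k$ at $y_j$ are therefore determined by those of the restrictions of $F$ and $\partial_eF$ to $e^\perp$. It suffices to match these two restrictions.

*Step 2: available transforms.* For $y\in e^\perp$, put
$$A(y)=\int z^{2n}e^{\langle y,u\rangle}d\sigma .$$
Let $P$ be a polynomial on $e^\perp$ of degree less than $n$. Repeated differentiation gives
$$P(-\nabla')(1-|u'|^2)^{n-1/2}=q_P(u')\,(1-|u'|^2)^{1/2}.$$
Here $q_P$ is a polynomial that depends linearly on $P$, with $\deg q_P\le2n-2$ and $\|q_P\|\le d^{Cn}\|P\|$.

Under $\sigma$, the density of $u'$ on the unit ball is proportional to $(1-|u'|^2)^{-1/2}$. The function $(1-|u'|^2)_+^{n-1/2}$ is $C^{n-1}$, so integration by parts has no boundary terms and gives
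$$\int z^2q_P(u')e^{\langle y,u\rangle}d\sigma=P(y)A(y),\qquad y\in e^\perp .$$
Let $F$ be the transform of $z^2q_{P_0}+z\,q_{P_1}\in\Pi$. By symmetry in $z$, we have $F=P_0A$ and $\partial_eF=P_1A$ on $e^\perp$.

It remains to find a polynomial $P$ of degree less than $n$ that agrees to order $k$ with $F_j$ at each $y_j$. We need this once for $F_j=E_j/A$ and once for $F_j=\partial_eE_j/A$. From now on we work in $e^\perp$.

*Step 3: size of the data.* Put $\mathcal E_j=\mathcal E(\mu_j,y_j)$. By definition, $|\int u^\beta w_{y_j}d\mu_j|\le(2d)^{|\beta|}\mathcal E_j$. Expand the exponential on the complex ball of radius $2d^{-2}$ around $y_j$. On that ball,
$$|E_j|+|\partial_eE_j|\le d^{Cn}e^{\Lambda(|y_j|)}\mathcal E_j\|G\|,\qquad|A|\ge\tfrac12A(y_j).$$
Jensen's inequality and Lemma A.1(c) give $A(y_j)\ge e^{\Lambda(|y_j|)}(2d+2|y_j|)^{-n}$. Hence $F_j$ is holomorphic on the ball, with
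$$|F_j|\le R_j^{Cn}\mathcal E_j\|G\|.\tag{7}$$

*Step 4: interpolation in the non-degenerate case.* Put $Q_j=B_j^{k+1}$, with $B_j$ from Lemma A.3. On the complex ball of radius $R_j^{-4}$ around $y_j$, we have $|B_j-1|\le d^{-2}$, and so $|Q_j|\ge1/2$. Let $K_j$ be the Taylor polynomial of degree $k$ of $F_j/Q_j$ at $y_j$.

Then $P=\sum_jQ_jK_j$ has degree at most $3k+2<n$ and agrees to order $k$ with $F_j$ at each $y_j$. Cauchy's estimates and (7) give
$$\|Q_jK_j\|\le R_j^{Cn}\mathcal E_j\|G\|.\tag{8}$$

*Step 5: interpolation in the general case.* Here the points may be arbitrarily close. We use Kergin interpolation [14, 15]. For a smooth function $F$ and points $z_0,\dots,z_{l-1}$, define
$$K(y)=\sum_{i=0}^{l-1}\int_{\Sigma_i}D^iF(t_0z_0+\dots+t_iz_i)[y-z_0,\dots,y-z_{i-1}]\,dt,\tag{9}$$
where $\Sigma_i$ is the standard simplex of volume $1/i!$. This polynomial has degree less than $l$. It agrees with $F$ to order $k$ at every point listed at least $k+1$ times.

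We first construct a cutoff function $\psi$. Convolve the indicator of the ball of radius $d^{-2}/2$ with $n$ uniform densities on balls of radius $d^{-2}/(8n)$. Then convolve with a smooth density supported in the ball of radius $d^{-2}/8$. The result equals $1$ near the origin and is supported in the ball of radius $d^{-2}$. Placing one derivative on each uniform density gives $\|D^l\psi\|\le(8d^4)^l$ for $l\le n$.

Define
$$\chi_j(y)=\psi(y-y_j)\prod_{i<j}\big(1-\psi(y-y_i)\big),\qquad
Q_j(y)=\prod_{i:\,|y_i-y_j|>1}\Big(1-\frac{\langle y-y_j,y_i-y_j\rangle}{|y_i-y_j|^2}\Big)^{k+1}.$$
Then $\sum_j\chi_j=1$ near every $y_i$. Moreover, $\|Q_j\|\le R_j^{Cn}$, and $|Q_j|\ge1/2$ on the ball of Step 3.

Extend $\chi_jF_j/Q_j$ by zero outside the support of $\chi_j$. By (7), Cauchy's estimates and the Leibniz rule, its derivatives of order at most $n$ are bounded everywhere by $R_j^{Cn}\mathcal E_j\|G\|$. Let $K_j$ be its Kergin polynomial at the points $y_i$ with $|y_i-y_j|\le1$, each listed $k+1$ times. These points have norm at most $|y_j|+1$, so (9) gives (8). Also, $\deg(Q_jK_j)<(k+1)N=n$.

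At every $y_i$, the polynomial $Q_jK_j$ agrees to order $k$ with $\chi_jF_j$. For $|y_i-y_j|\le1$, this holds by interpolation. For $|y_i-y_j|>1$, both functions agree with zero to order $k$. Finally, $F_j=F_i$ whenever $\chi_j$ does not vanish near $y_i$. Hence $P=\sum_jQ_jK_j$ agrees to order $k$ with $F_i$ at $y_i$.

In both cases, set $SG=z^2q_{P_0}+z\,q_{P_1}$. The construction is linear in $G$, and (8) gives the norm bound. ∎

### A.3 Main Proof

**Parameters.** Put
$$a=\frac{\zeta}{10},\qquad\Delta=\frac{a^2d}{6N},\qquad C_1=C_0+20 .$$
For small $c$, the hypothesis of either theorem implies
$$a\ge d^{-1/4},\qquad\Delta\ge\frac{\Delta^2}{d}\ge256\,C_1n\log(\Gamma d).\tag{10}$$

**The random target.** Draw $r_0$ uniformly from $[ad/2,ad]$ and put $M=\lceil e^{r_0}\rceil$. Construct $\nu$ as before Lemma A.2. We call $(M,U_1,\dots,U_M)$ the *code*.

Let $J=\dim\Pi\le d^{3n}$ and $\tau=1/(Jd^2)$. Independently of the code, let $\xi\in\Pi$ have independent standard Gaussian coefficients, and put $G=1+\tau\xi$. By Markov's inequality, the event $\mathcal G=\{\|G-1\|\le1/d\}$ has probability at least $1-1/d$. On $\mathcal G$ we have $|G-1|\le1/d$ on $\mathbb S$, and we define
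$$\pi=\frac{G\,\nu}{\int G\,d\nu}.$$

**Step 1: removing the initial sample.** Let $p_T^\sigma$ be the density at time $T$ when $U\sim\sigma$. When $U\sim\sigma_M$ instead, the density relative to $p_T^\sigma$ is $\int w_y\,d\sigma_M$, where $y$ is the tilt of $(T,x)$.

Write $\vartheta=\mathrm{SNR}(T)$, so that $\vartheta\le a/36$ for small $c$. Under $p_T^\sigma$, the tilt has the form $d\vartheta U+\sqrt{d\vartheta}\,Z$. With probability at least $1-e^{-d/2}$, its norm is at most $3d\sqrt\vartheta$. Lemma A.1(b) then gives $H(y)\le ad/4\le r-\Delta$.

By the second claim of Lemma A.2 and (10), the expected total variation distance between these two densities is at most $1/d$. On $\mathcal G$, multiplying a probability measure by $G$ and normalizing changes it by at most $2/d$.

We may thus replace the initial sample by an independent sample from $p_T^\sigma$, at an average cost of $3/d$ in probability. We regard this sample as part of the sampler's randomness.

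**Step 2: two runs.** In the *real run*, the answer to a tilt $y$ is
$$L_y^{\nu/c_y}(G)=L_y^\sigma(G)+L_y^{\mu_y}(G).$$
In the *null run*, the answer is $L_y^\sigma(G)$. In both runs, we divide the answer by its entry for $\beta=0$ and use (2) to produce the sampler's input. If that entry vanishes, we use an arbitrary fixed input.

The factor $c_y$ cancels in this division. On $\mathcal G$, the real run therefore receives the exact scores and derivatives for $\pi$. The null run receives those for the measure proportional to $G\sigma$. In particular, the null run is independent of the code.

Call a tilt $y$ *bad* if
$$|H(y)-r|<\Delta\qquad\text{or}\qquad\mathcal E(\mu_y,y)>\eta_y:=\big(\Gamma(d+|y|)\big)^{-C_1n}.$$
In the non-degenerate case, also call $y_j$ bad if it violates (3).

**Step 3: bad tilts are rare in the null run.** Condition on the null run, so that its tilts are fixed. Since $r_0\le r\le r_0+1$, each tilt satisfies
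$$\mathbb P(|H(y)-r|<\Delta)\le\frac{2\Delta+1}{ad/2}\le\frac aN .$$

Now fix $M$ with $D=|H(y)-r|\ge\Delta$. Lemma A.1(b) and $r\le d$ give $\log(d+|y|)\le2\log d+4D/d$. With $\lambda=\Delta/(8d)$, it follows from (10) that
$$\log\eta_y^{-2}\le4C_1n\log(\Gamma d)+\frac{8C_1nD}{d}\le\frac{\lambda D}4 .$$
By Lemma A.2 and (10),
$$\mathbb P\big(\mathcal E(\mu_y,y)>\eta_y\big)\le32a^{-1}e^{-\Delta^2/(32d)}\le d^{-2}.$$

In the non-degenerate case, apply Assumption 3 to the target proportional to $G\sigma$. Accounting for $\mathcal G$ and the initial sample, (3) fails with probability at most $d^{-1/4}+3/d\le a+3/d$.

Altogether, the null run meets a bad tilt with probability at most $2a+4/d$.

**Step 4: the two runs are close until the first bad tilt.** Fix the code and the sampler's randomness. Stop each run when it proposes a bad tilt, before that tilt is answered. We bound the relative entropy between the two sequences of answers. Identify $\Pi$ with $\mathbb R^J$, with Euclidean norm $|\cdot|$.

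In either run, each tilt is a function of the earlier answers, and each answer is affine in $\xi$. By induction, the conditional law of $\xi$ given the earlier answers is the standard Gaussian conditioned on the affine space of compatible coefficients.

Fix answers $o_1,\dots,o_{j-1}$ from the null run such that the resulting tilts $y_1,\dots,y_j$ are not bad. Since $H$ is $2$-Lipschitz and $\Delta>1$, tilts within distance $1$ of each other have the same $\mu_y$. Lemma A.4 therefore gives a map $S$ such that
$$L_{y_i}^{\nu/c_{y_i}}=L_{y_i}^\sigma\circ(I+S),\qquad i\le j.\tag{11}$$
Its Euclidean operator norm satisfies
$$\|S\|_{\rm op}/\tau\le\sqrt J\cdot Nd^{-20n}\cdot Jd^2\le d^{-14n}=:\epsilon .$$

Let
$$\mathcal A=\{\xi:\ L_{y_i}^\sigma(1+\tau\xi)=o_i\text{ for all }i<j\}.$$
In the null run, the next answer is the image under $\xi\mapsto L_{y_j}^\sigma(1+\tau\xi)$ of the measure $P_0$ on $\mathcal A$ with density proportional to $e^{-|\xi|^2/2}$.

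For the real run, write $(I+S)(1+\tau\xi)=1+\tau\xi'$. Then $\xi'=(I+S)\xi+\ell$, where $\ell=S1/\tau$ has norm at most $\epsilon$. By (11), this affine bijection maps the space compatible with the real answers onto $\mathcal A$. The next real answer is therefore the image, under the same map as before, of the measure $P_1$ on $\mathcal A$ with density proportional to
$$\exp\big(-\tfrac12|(I+S)^{-1}(\xi'-\ell)|^2\big).$$

The Gaussian measure $P_1$ has covariance at most $2I$. Its logarithmic Sobolev inequality [19] gives
$$\mathrm{KL}(P_0\|P_1)\le\int\Big|\nabla\log\frac{dP_0}{dP_1}\Big|^2dP_0 .$$
The gradient has norm at most $3\epsilon|\xi|+2\epsilon$. Hence
$$\mathrm{KL}(P_0\|P_1)\le\epsilon^2\Big(8+18\int|\xi|^2dP_0\Big).$$
By data processing, the same bound holds for the conditional laws of the next answer. The map $S$ serves only to prove this bound for a fixed history, so it may depend on that history.

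The average of $\int|\xi|^2dP_0$ over the histories of the null run is $\mathbb E|\xi|^2=J$. The chain rule bounds the total relative entropy by $N\epsilon^2(8+18J)\le d^{-2}$. By Pinsker's inequality, the stopped runs are within $1/d$ in total variation.

**Step 5: conclusion.** Let
$$\mathcal B=\Big\{\max_{i\le M}\langle Y,U_i\rangle>2\sqrt a\,|Y|\Big\}.$$
In the null run, $Y$ is independent of the code. The cap bound $\sigma(u_1>t)\le e^{-dt^2/2}$ gives
$$\mathbb P(\mathcal B)\le Me^{-2ad}\le2e^{-ad}\le1/d .$$

Apply Steps 3 and 4 to the event that a run is stopped or its output lies in $\mathcal B$. The real run has $\mathbb P(\mathcal B)\le2a+6/d$. After restoring the exact initial sample by Step 1,
$$\mathbb P(\mathcal B\cap\mathcal G)\le2a+9/d\le3a .$$
Since $\mathbb P(\mathcal G)\ge3/4$, there are a fixed code and a fixed $G$ in $\mathcal G$ for which $\mathbb P(\mathcal B)\le4a$. The corresponding $\pi$ gives mass at least $1-2a$ to the points $U_i$.

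Take any coupling of $Y$ with $U\sim\pi$. We may assume $\mathbb E|Y|^2<\infty$, since otherwise the Wasserstein distance is infinite. Outside an event of probability at most $6a$, we have $\langle Y,U\rangle\le2\sqrt a\,|Y|$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle Y,U\rangle\le\sqrt{4a+6a}\;(\mathbb E|Y|^2)^{1/2}=\big(\zeta\,\mathbb E|Y|^2\big)^{1/2}.$$
Consequently,
$$\mathbb E|Y-\sqrt d\,U|^2\ge\mathbb E|Y|^2+d-2\big(\zeta d\,\mathbb E|Y|^2\big)^{1/2}\ge(1-\zeta)d .$$
The law of $\sqrt d\,U$ is within $\sqrt{\delta d}$ of $\mathcal P_0$ in $\mathcal W_2$. This proves the Wasserstein bound.

Finally, $Y\in\{\sqrt d\,U_1,\dots,\sqrt d\,U_M\}$ implies $\mathcal B$, because $2\sqrt a<1$. For $\delta=0$, this set shows that the total variation distance is at least $1-6a\ge1-\zeta$. ∎

## Appendix B. Remaining Proofs

**Proof of Proposition 2.3(a).** By (2), an evaluation at $x=0$ determines all moments of $\pi$ of order at most $k$. It therefore determines the probability measure proportional to
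$$\Big(\int(1+\langle u,u'\rangle)^k\pi(du)\Big)\sigma(du').$$
Draw $U'$ from this measure and return $\sqrt d\,U'$. Under the natural coupling with $U\sim\pi$, the variable $(1+\langle U,U'\rangle)/2$ has the law $\mathrm{Beta}(k+\frac{d-1}2,\frac{d-1}2)$. Hence
$$\mathbb E|U-U'|^2=\frac{2(d-1)}{k+d-1}\le\frac{2d}k .\qquad∎$$

**Proof of Proposition 2.3(b).** We use [7, Theorem 1.1] with its trade-off parameter equal to $d^{-1/2}$. It states the following. Let $\mathbb E|x_0|^2\le d$, fix $\delta_0,\varepsilon_0\in(0,1)$, and let $s_t$ be the score of $\mathcal P_0*\mathcal N(0,tI_d)$. Given estimates $\hat s_t$, put
$$\varepsilon_{\rm sc}^2=\sup_{t\ge\delta_0}t\,\mathbb E|\hat s_t-s_t|^2,$$
with expectations under these smoothed laws. There is a sampler that uses $O(\sqrt d\log^6d)$ queries and whose output is within $\varepsilon_0+O(\varepsilon_{\rm sc}d^{1/4}\log^3d)$ of $\mathcal P_0*\mathcal N(0,\delta_0I_d)$ in total variation.

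For our data, $s_t(x)=(\sqrt d\,m(\sqrt d\,x/t)-x)/t$. The map $m$ is $1$-Lipschitz, since its Jacobian is a covariance matrix on $\mathbb S$.

Partition $\mathbb R^d$ into cubes of diameter $d^{-3}$. For each cube, with center $z$, draw an independent $V_z\sim\sigma$. On that cube, replace $m(y)$ by its value at
$$y_z=z+d^{-3}(1+|z|)V_z .$$
This value costs one exact evaluation, and is stored for later visits to the cube.

For every choice of the $V_z$, the error in $m(y)$ is at most $3d^{-3}(1+|y|)$. For $t\ge\delta_0$ we have $\mathbb E|y|^2\le2d^2/\delta_0^2$, and so $\varepsilon_{\rm sc}=O(d^{-3/2})$.

Choose $\delta_0=\varepsilon^2/2$ and $\varepsilon_0=\varepsilon^2/16$. For large $d$, the total variation error is at most $\varepsilon^2/8$, also after averaging over the $V_z$. Projecting the output onto the ball of radius $\sqrt d$ gives
$$\mathcal W_2^2\le\delta_0d+4d\,\varepsilon^2/8=\varepsilon^2d .$$

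It remains to verify Assumption 3. At the first visit to a cube, $V_z$ is independent of the past. Choose a unit vector $e$ orthogonal to all earlier tilts. The density of $\langle e,V_z\rangle$ is at most $\sqrt d$. Except with probability $2d^{-3/2}$, we therefore have
$$|\langle e,y_z\rangle|\ge d^{-5}(1+|z|)\ge d^{-6}(1+|y_z|).$$
A union bound over the evaluations completes the proof. ∎

**Proof of Lemma 3.1.** Choose a unit vector $e$ orthogonal to $y_1,\dots,y_{j-1}$. Conditionally on $(\bar y_j,\varsigma_j,y_1,\dots,y_{j-1})$, the variable $\langle e,y_j\rangle$ is Gaussian with variance $\varsigma_j^2$. Thus $|\langle e,y_j\rangle|\ge\varsigma_jd^{-2}$, except with probability at most $d^{-2}$. Together with (4), this gives (3). The total failure probability is at most $\frac12d^{-1/4}+d^{-1}\le d^{-1/4}$. ∎

**Proof of Corollaries 2.4 and 3.2.** Take $\zeta=1/4$, so that $\sqrt{1-\zeta}-\sqrt\delta>1/2$.

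For Corollary 2.4, let $K$ be the largest integer for which $N=qK$ satisfies the hypothesis of Theorem 2.1. Then $C_dK^{-\gamma}>1/2$, and $K=\Omega((d/\log d)^{1/3})$.

Parts (a) and (b) of Corollary 3.2 follow from Theorem 2.1 with $(N,k)=(K,2\gamma)$ and $(N,k)=(qK,1)$, respectively. In part (c), we may assume $2K<d$. Lemma 3.1 then gives $\log(d/\varrho)\le6b\log d$, and Theorem 2.2 applies with $N=2K$ and $k=1$. ∎
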